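# Functional Noise Makes Deep Polynomial Networks and Circuits Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep networks are cryptographically hard to learn from clean labels, and independent noise on the output cannot make them easier. We prove that noise in the function can. Suppose each example is labelled by its own copy of a teacher network, whose readout is connected to every unit and receives fresh mean-zero weight noise. If the noise law is generic in the sense of smoothed analysis, then every polynomial network of polylogarithmic depth and degree can be learned in quasi-polynomial time, from one real label per example, under every input distribution. This covers all Boolean circuits of bounded fan-in and polylogarithmic depth. The teacher's weights are worst-case, and the learned features approximately span all of its hidden units. For quadratic networks of depth $L$ with $3L$ outputs, Gaussian noise suffices, and the exponent of the running time is $O(L^2)$ in place of $2^L$.

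## 1 Introduction

Label noise is normally an obstacle to learning. A learner with clean labels can add independent noise by itself, so such noise never makes a problem easier. Networks of logarithmic depth are cryptographically hard to learn from clean labels (Kearns & Valiant, 1994; Naor & Reingold, 2004). They therefore stay hard under the noise models behind Empirical Risk Minimization (ERM).

Alet et al. (2024) proposed another view of noise. In their **Functional Generative Models (FGMs)**, example $i$ is labelled by its own randomly drawn function $f_{\theta_i}$. They suggested that training methods built on this view could be far more efficient than ERM, and they reported better learned representations. Neither advantage came with a guarantee. In linear regression the benefit is statistical, and comes from giving noisy examples less weight. We show that in deep networks the benefit can be computational, and superpolynomial.

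For example, let $h(x)$ list the $S$ units of a network, and let $y=\langle\theta+\xi,h(x)\rangle$, where $\xi$ has mean zero and covariance $\Sigma$. The mean of $y$ is the target function, which may be pseudorandom. Its variance $h(x)^\top\Sigma h(x)$ involves every hidden unit. The noise is thus a side channel into the teacher.

It is not clear that this channel can be used. The variance is a single number. It mixes all units with unknown coefficients, including deep units that the learner cannot yet compute, and the units may be arbitrarily correlated. Our main result is that three such numbers per level are enough, however wide the network is.

This paper makes three contributions:

1. We prove that generic functional noise makes worst-case deep polynomial networks, together with their hidden representations, learnable in quasi-polynomial time under every input distribution.
2. We give the algorithm behind this result. It fits a shallow model to a statistic of the noise and keeps the tangent features of the fit, which capture the teacher's next level even when the fit is poor.
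3. We show that the problem stays hard when the noise is confined to the output or is not generic, and that squared-loss gradients cannot use the side channel.

## 2 Background and related work

### 2.1 Output noise and functional noise

**Empirical risk minimization.** Alet et al. (2024) show that several standard losses are likelihoods of an FGM in which only the output bias is random. We let the output *weights* be random as well.

**Functional risk minimization (FRM).** FRM fits the distribution of $y$ given $x$ that parameter noise induces. Its tractable version uses the Jacobian of the fitted model. Our algorithm also uses these two ingredients, but it does not minimize the FRM objective.

**Smoothed analysis.** An adversary chooses an instance, which is then slightly perturbed at random (Spielman & Teng, 2004). More generally, the adversary chooses a random instance subject to bounds on densities (Beier & Vöcking, 2006). Our main theorem smooths only the *law of the noise*. The input distribution and the target function are not perturbed.

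### 2.2 Related work

Polynomial regression learns a quadratic network of depth $L$ on $d$ inputs in time $d^{O(2^L)}$. Livni et al. (2013) build polynomial features layer by layer, as we do. The difficulty is to discard most products at each layer without losing the teacher's units.

Efficient algorithms for deep teachers usually restrict both the teacher and the inputs. The closest is due to Allen-Zhu & Li (2023), who learn densely connected quadratic networks in polynomial time by stochastic gradient descent. They need depth below $\log\log d$, well-conditioned weights, assumptions on the input distribution, and rapidly decreasing contributions from successive layers. Abbe et al. (2021) treat staircase functions on the uniform hypercube, and Ren et al. (2026) treat random hierarchy models. Daniely et al. (2023) show that smoothing the weights does not make depth-three ReLU networks learnable. Their networks have no skip connections.

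Arbitrary circuits become learnable when their intermediate values are labelled (Malach, 2024). Daniely (2026) shows that random majorities of the gates in each layer also suffice, in polynomial time and at any depth, using more labels per example than there are gates. We need one real label, or three per level, and their means need not reveal any intermediate value. The price is quasi-polynomial time and polylogarithmic depth.

Input-dependent variance is known to improve statistical rates in linear regression (Baby et al., 2023). Leakage through a weighted sum of wires is the basis of differential power analysis (Kocher et al., 1999), where the attacker typically knows the circuit and seeks its key. Here the circuit is unknown.

## 3 Functional noise in the readout: a side channel to every unit

### 3.1 Description

Let $\mathcal D$ be any distribution on $[-1,1]^d$. A **polynomial network** of size $S$, depth $L\ge1$, degree $k\ge2$ and weight bound $W\ge1$ is a list of units $h=(h_1,\dots,h_S)$. Each unit has a level in $\{0,\dots,L\}$.

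- The units of level $0$ are the constant $h_1=1$ and the input coordinates.
- Every other unit is a polynomial of degree at most $k$ in units of lower level. The absolute values of its coefficients sum to at most $W$.
- The units are normalized so that $|h_j(x)|\le1$ almost surely.

The network is *quadratic* if $k=2$. A Boolean circuit with gates of fan-in two is a quadratic network with $W=5$.

Examples come from the FGM

$$x\sim\mathcal D,\qquad \Xi\sim\mathcal P,\qquad y=(\Theta+\Xi)\,h(x)\in\mathbb R^m .$$

Here $\Theta\in[-1,1]^{m\times S}$ is fixed. The noise $\Xi$ has mean zero, is independent of $x$, and is redrawn for each example. The target is $f=\Theta h$. As in a densely connected network, the readout sees every unit, although most entries of $\Theta$ may be zero.

We consider two kinds of smoothed noise, with a parameter $\rho\in(0,1/2]$. In both, the law $\mathcal P$ is drawn once, after $\mathcal D$, $h$ and $\Theta$ have been fixed.

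**Smoothed Gaussian noise.** Row $c$ of $\Xi$ has law $\mathcal N(0,\bar\Sigma_c+\Delta_c)$. The matrices $\bar\Sigma_c$ are fixed and arbitrary, subject to $\rho S I\preceq\bar\Sigma_c\preceq I$. The $\Delta_c$ are symmetric, and all their entries on and above the diagonal are independent and uniform on $[-\rho,\rho]$.

**Smoothed moments.** Here $m=1$, and the noise is a vector $\xi\in[-1,1]^S$. For each multi-index with $2\le|\alpha|\le7kL$, the moment $\mathbb E_{\mathcal P}\,\xi^\alpha$ has conditional density at most $1/\rho$ given all other moments of order at most $|\alpha|$.

Write $\|\cdot\|$ and $\operatorname{dist}$ for norm and distance in $L^2(\mathcal D)$, and $|\cdot|$ for the Euclidean or Frobenius norm. An algorithm **$\varepsilon$-learns** the network if, with probability at least $1-\varepsilon$, it returns features $\phi=(\phi_1,\dots,\phi_N)$ and a linear function $\hat f$ of them such that

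$$\sum_{j=1}^S\operatorname{dist}(h_j,\operatorname{span}\phi)^2\le\varepsilon,\qquad \mathbb E_x|\hat f(x)-f(x)|^2\le\varepsilon .$$

The probability covers the smoothing, the examples and the algorithm's randomness. The learner knows only the numerical parameters. Running times count examples and real arithmetic operations, with eigendecompositions at polynomial cost. They also bound the time to evaluate $\phi$.

### 3.2 What the noise makes learnable

**Learning worst-case networks.** Our main result is the following. Its proof is in appendices A and B.

**Theorem 1 (Functional Noise Theorem).** *Let $\varepsilon\in(0,1/2]$. The following hold for every input distribution, every network and every readout $\Theta$.*

*(a) Under smoothed Gaussian noise, quadratic networks with $m\ge3L$ outputs can be $\varepsilon$-learned in time*
$$\left(\frac{mSW}{\rho\varepsilon}\right)^{O(L^2)}.$$

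*(b) Under noise with smoothed moments, networks of degree $k$ with one output can be $\varepsilon$-learned in time*
$$\left(\frac{S^{kL}W}{\rho\varepsilon}\right)^{O(k^2L^2)}.$$

Both times are quasi-polynomial in $S$ when $k$ and $L$ are polylogarithmic and $m,W,1/\rho,1/\varepsilon$ are quasi-polynomial.

**Allowing small noise.** Take any mean-zero law on $[-\sigma,\sigma]^S$, with $\sigma\le1$, whose density relative to the uniform law is at least $b>0$. Appendix B.3 perturbs it so that (b) applies with $\rho=b(\sigma/6S)^{7kL}$. The time is then $(SW/(b\sigma\varepsilon))^{O(k^3L^3)}$. For a Boolean target and $\sigma<1/(2S)$, rounding $y$ returns the clean label. A learner that denoises in this way turns a tractable problem into a hard one.

**Learning circuits.** For a Boolean target, rounding $\hat f$ gives classification error at most $4\varepsilon$. So all circuits of fan-in two, polynomial size and polylogarithmic depth become learnable in quasi-polynomial time. For circuits the noise can also be independent across weights (appendix B.4).

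**Perturbing the weights only once.** The same proof gives a result in the usual smoothed model, with noisy labels.

**Corollary 1.** *Consider a quadratic network with $m\ge3L$ outputs. Perturb the entries of $\Theta$ once, independently and uniformly in $[-\rho,\rho]$. Let each output carry any additive noise with conditional mean zero and variance at most $1$. Then the perturbed network can be $\varepsilon$-learned in time $(mSW/(\rho\varepsilon))^{O(L^2)}$.*

## 4 Learning from the noise: fitting and linearizing level by level

### 4.1 From noise statistics to probes

The algorithm uses one property of the noise.

**Definition (probes).** Let the conditional law of $y$ given $x$ be drawn at random. For known functions $\psi_1,\psi_2,\dots$, put $V_r(x)=\mathbb E[\psi_r(y)\mid x]$. The $\psi_r$ are *$(B,\rho)$-probes*, where $B\ge1$, if:

1. $\mathbb E_{x,y}\,\psi_r(y)^2\le B^2$ for every realization of the law.
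2. For each $r$ and each unit $j$, we can write $V_r=V_{r,j}+s_{r,j}h_j$. Here $|s_{r,j}|\le B$, and the scalar $s_{r,j}$ has conditional density at most $1/\rho$ given $(V_1,\dots,V_{r-1},V_{r,j})$.

The background $V_{r,j}$ needs no structure. For Gaussian noise the probes are the squared outputs. For a single output they are successive powers of the label.

**Theorem 2 (Probe Theorem).** *Let $\rho,\varepsilon\in(0,1/2]$ and $q=LSWB/(\rho\varepsilon)$. Given $3L$ probes with parameters $(B,\rho)$ for a quadratic network, the algorithm of section 4.3 runs in time $q^{O(L^2)}$. With probability at least $1-\varepsilon$, its features satisfy*
$$\sum_j\operatorname{dist}(h_j,\operatorname{span}\phi)^2\le\varepsilon,\qquad \tfrac12I\preceq\mathbb E_x\phi\phi^\top\preceq I,\qquad |\phi|\le q^{O(L^2)}.$$

### 4.2 Why tangent features contain the next level

We first give the idea informally. Suppose $N$ features span the first few levels. Their $N^2$ products span the next level, but squaring the dimension at every level is too expensive.

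Fit a probe by $\phi^\top Q\phi$, with a penalty of weight $\lambda$ on the nuclear norm of $Q$. The residual may be large, since the probe contains deeper units. However, its correlation with any normalized product of features is at most about $\lambda$. The same then holds for its correlation with a unit $h_j$ of the next level.

Now slide the coefficient of $h_j$ in the probe across an interval of length $\rho\gg\lambda$. The correlation is monotone and stays small, so it is nearly flat at most points. At those points the fit must be moving in the direction $h_j$. Hence $h_j$ is close to the tangent space of the fit. The tangent space at a matrix of low rank has dimension linear in $N$, so the dimension is only multiplied by a fixed factor at each level.

The perturbation argument is in the spirit of the isolation lemma (Mulmuley et al., 1987). Its algebraic ancestor is the observation of Flanders (1962) that a linear space of matrices lies in the tangent space at any member of maximal rank. The features are tangent features in the sense of Jacot et al. (2018), taken after fitting.

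One obstacle remains: products of good $L^2$ approximations need not be good approximations. Two more probes per level solve this. An input where the approximation of some unit is huge is likely to have huge fitted values for these probes, and can be discarded.

### 4.3 The algorithm

The parameters $\delta,\lambda\in(0,1)$ are chosen in appendix A.4. Put

$$R=B/\sqrt\delta,\qquad N_0=S,\qquad N_\ell=\frac{8B^2}{\delta\lambda^2}N_{\ell-1}.$$

For a vector-valued function $\chi$, the routine $\mathrm{PCA}(\chi)$ forms an estimate $\hat C$ of $C=\mathbb E_x\chi\chi^\top$ with $C\preceq\hat C\preceq C+I$. It returns the features $\langle v_i,\chi\rangle/\sqrt{\mu_i}$, for the orthonormal eigenvectors $v_i$ of $\hat C$ with eigenvalues $\mu_i\ge2$.

Start from $\phi=\mathrm{PCA}((1,x)/\sqrt\lambda)$. For $\ell=1,\dots,L$, set $\kappa=N_{\ell-1}/\delta$ and $\gamma=1/N_{\ell-1}$, and do the following.

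1. **Prune.** Regress $\psi_{3\ell-2}(y)$ and $\psi_{3\ell-1}(y)$ on $\phi$ by least squares. Set $\phi(x)$ to zero wherever $|\phi(x)|^2>\kappa$, or either fitted value exceeds $R+1$ in absolute value.
2. **Fit.** Over symmetric matrices $Q$, with eigenvalues $q_a$, minimize
$$\tfrac12\mathbb E_{x,y}\big(\psi_{3\ell}(y)-\phi^\top Q\phi\big)^2+\lambda\Omega(Q),\qquad \Omega(Q)=\sum_a\int_0^{q_a}\operatorname{arcsinh}(t/\gamma)\,dt .$$
Let $\tilde Q$ be within Frobenius distance $\gamma$ of the minimizer.
3. **Linearize.** Put $P=(\tilde Q^2+\gamma^2I)^{1/2}+\gamma I$ and $\chi=\lambda^{-1/2}P^{1/2}\phi\phi^\top$, read as a vector. Replace $\phi$ by $\mathrm{PCA}(\chi)$.

The penalty $\Omega$ is the spectral hypentropy of Ghai et al. (2020), used here as a smooth substitute for the nuclear norm. Appendix A.1 specifies how expectations are estimated. The algorithm sees the data only through averages of accuracy $q^{-O(L^2)}$, so it does not rely on the low-order digits of individual labels.

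## 5 Comparison with ERM

We use a standard hardness assumption. For some $c>0$, there are distributions over circuits $C:\{0,1\}^d\to\{0,1\}$, of polynomial size and depth $O(\log d)$, with the following property. For large $d$, no algorithm running in time $2^{d^c}$ on uniform examples predicts $C$ at a fresh input with probability $2/3$. This follows, for instance, from subexponential hardness of the decisional Diffie–Hellman problem (Naor & Reingold, 2004).

**Proposition 1.** *Under this assumption, $0.01$-learning circuits of polynomial size and logarithmic depth, with polynomially many outputs, takes time $2^{\Omega(d^c)}$ in each of these cases:*

1. *The noise has any efficiently samplable law, smoothed or not, but affects only the biases and the weights leaving the final gate.*
2. *All readout weights receive independent noise from the same efficiently samplable law, such as $\mathcal N(0,\sigma^2)$.*

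The first case includes the noise model of least squares. By the second case, the covariance $\sigma^2I$ is hard. By Theorem 1(a), an inverse-polynomial perturbation of it is learnable in time $d^{O(\log^2d)}$.

The training objective also matters. The gradient of the squared loss depends on the labels only through *correlational queries* $\mathbb E\langle y,g(x)\rangle$. We normalize these by $\mathbb E_x|g|^2\le1$. The classical parity argument (Blum et al., 1994) then gives an unconditional bound.

**Proposition 2.** *There are $2^d$ quadratic networks of size $O(d)$ and depth $\lceil\log_2d\rceil$ with the following property, under any mean-zero functional noise. A learner making $n$ correlational queries, each with adversarial error at most $\tau$, reaches squared error below $1/2$ on a uniformly random one of them with probability at most $(n\tau^{-2}+1)2^{-d}$.*

So on the same data as in Theorem 1, gradient descent on the squared loss needs exponentially many gradient coordinates or exponentially accurate gradients, whatever the student architecture. Both propositions are proved in appendix C.

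## 6 Conclusion

Noise in function space can carry information that no efficient learner could extract from clean labels. For polynomial networks and circuits, generic noise in the readout reduces the cost of learning from cryptographic to quasi-polynomial, and exposes the whole hidden representation.

The result has limitations. The algorithm is not practical, and we have not shown that gradient descent on the FRM objective achieves the same guarantee. The units must be polynomial, and the hidden weights carry no noise. Three questions remain open: whether polynomial time is possible, whether one Gaussian output suffices, and whether the theorem extends to ReLU units.

## A Proof of the Probe Theorem

We write $|\cdot|_*$ and $|\cdot|_{\rm op}$ for the nuclear and operator norms. A plain $\mathbb E$ averages over the random law and the algorithm's randomness. Put

$$M=5B^2/\lambda,\qquad \Lambda=1+\operatorname{arcsinh}(MN_L).$$

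For the pruned features $\phi$ of a stage, let $T$ map a symmetric matrix $Q$ to the function $\phi^\top Q\phi$. Its adjoint is $T^*V=\mathbb E_x[V\phi\phi^\top]$.

### A.1 Estimating expectations

Each scalar expectation is estimated by an average over $n$ fresh examples, plus an independent variable uniform on $[-\tau,\tau]$. We call these uniform variables the *coins* and draw them in advance. For symmetric arrays we estimate the entries on and above the diagonal, in an orthonormal basis. Randomizing estimates to hide sampling error is borrowed from replicable learning (Impagliazzo et al., 2022).

The **ideal run** uses the exact expectation in place of the average, still with the coin added. We analyze the ideal run, and transfer the result in A.5.

Since $\mathbb E_{x,y}[\psi_r(y)g(x)]=\mathbb E_x[V_rg]$, the ideal run has the following property:

> Everything computed before probe $r$ is used is a function of the coins and of $V_1,\dots,V_{r-1}$. $\quad(\star)$

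The coins are independent of the law. Conditioning on them therefore preserves the density bound in the definition of probes.

Lemmas 1 and 4 show inductively that all dimensions and features are bounded by $q^{O(L^2)}$, with constants independent of $\tau$. They also give $\frac12I\preceq\mathbb E_x\phi\phi^\top\preceq I$ before each pruning. We can thus choose $\tau=q^{-O(L^2)}$ so that the following always hold in the ideal run.

- **(E1)** After adding $I/2$, the estimate used in PCA satisfies $C\preceq\hat C\preceq C+I$.
- **(E2)** The least squares coefficients in step 1 are within Euclidean distance $\kappa^{-1/2}$ of their exact values.
- **(E3)** After adding a small multiple of the identity to the estimate of $T^*T$, the objective in step 2 is, up to a constant,
$$F(Q)=\tfrac12\|TQ\|^2-\langle V,TQ\rangle+\tfrac12\langle Q,KQ\rangle-\langle\zeta,Q\rangle+\lambda\Omega(Q),\qquad V=V_{3\ell}.$$
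Here $0\preceq K\preceq\frac{\lambda}{2M}I$ and $|\zeta|\le\lambda/2$. Both $K$ and $\zeta$ depend only on the coins and the number of features.

**Lemma 1.** *The features $\phi=\mathrm{PCA}(\chi)$ number at most $\mathbb E_x|\chi|^2$. They satisfy $|\phi|\le|\chi|$ and $\frac12I\preceq\mathbb E_x\phi\phi^\top\preceq I$. For every vector $w$,*
$$\operatorname{dist}(\langle w,\chi\rangle,\operatorname{span}\phi)^2\le2|w|^2 .$$

**Proof.** Each retained eigenvector has $v_i^\top Cv_i\ge\mu_i-1\ge1$, so there are at most $\operatorname{tr}C$ of them. The bound $|\phi|\le|\chi|$ follows from $\mu_i\ge2$. By (E1), the matrix $\mathbb E_x\phi\phi^\top$ lies between $I-\operatorname{diag}(1/\mu_i)$ and $I$. If $w'$ is the component of $w$ along the discarded eigenvectors, the squared distance is at most $w'^\top Cw'\le w'^\top\hat Cw'\le2|w|^2$. ∎

### A.2 Pruning makes products accurate

Let $G_\ell$ be the set of inputs that survive the first $\ell$ prunings, with $G_0$ the whole input space. Let $U_\ell$ be the span of the features after stage $\ell$. Its members vanish outside $G_\ell$. Define

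$$\eta_\ell=\max_{j:\ \mathrm{level}(j)\le\ell}\ \mathbb E\operatorname{dist}(h_j1_{G_\ell},U_\ell)^2 .$$

Fix a stage $\ell$ whose incoming features $\phi$ number at most $N_{\ell-1}$. Let $\Pi$ be the orthogonal projection on $U_{\ell-1}$. We evaluate $\Pi g$ pointwise through its unique expansion in $\phi$. Put $u_j=\Pi h_j=\Pi(h_j1_{G_{\ell-1}})$.

Let $\mathcal F$ be the $\sigma$-field generated by the coins and $V_1,\dots,V_{3\ell-3}$. By $(\star)$, the objects $\phi$, $G_{\ell-1}$ and $u_j$ are $\mathcal F$-measurable.

**Lemma 2.** *We have $\mathcal D(G_{\ell-1}\setminus G_\ell)\le3\delta$. For every unit $j$ and input $x$,*
$$\mathbb E\big[1_{G_\ell}(x)\,u_j(x)^2\mid\mathcal F\big]\le(6R/\rho)^2 .$$

**Proof.** By Markov's inequality, the set where $|\phi|^2>\kappa$ has mass at most $\delta$. Outside it, (E2) shows that the fitted value of probe $r$ is within $1$ of $\Pi V_r(x)$. An input removed because of probe $r$ therefore has $|\Pi V_r(x)|>R$. Since $\|\Pi V_r\|\le B$, such inputs have mass at most $B^2/R^2=\delta$. This proves the first claim.

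For the second, we may assume $u_j(x)\ne0$. If $x\in G_\ell$, then the event
$$A_r=\{|\Pi V_r(x)|\le3R\}$$
holds for both $r=3\ell-2$ and $r=3\ell-1$, because $R+2\le3R$. We have
$$\Pi V_r(x)=\Pi V_{r,j}(x)+s_{r,j}\,u_j(x).$$
Given the coins and $V_1,\dots,V_{r-1},V_{r,j}$, the event $A_r$ confines $s_{r,j}$ to an interval of length $6R/|u_j(x)|$. Its conditional probability is at most $6R/(\rho|u_j(x)|)$.

The event $A_{3\ell-2}$ is determined by the variables conditioned on for $A_{3\ell-1}$. Hence the two bounds multiply:
$$\Pr(x\in G_\ell\mid\mathcal F)\le\Big(\frac{6R}{\rho|u_j(x)|}\Big)^2.\qquad∎$$

**Lemma 3.** *For each unit $j$ of level at most $\ell$, there is an $\mathcal F$-measurable symmetric matrix $A$ with*
$$|A|_*\le2W,\qquad \mathbb E\|h_j1_{G_\ell}-TA\|^2\le74\,W^2R^2\rho^{-2}\,\eta_{\ell-1}.$$

**Proof.** Using the constant unit, write $h_j=\sum_{a,b}c_{ab}h_ah_b$ over units of level below $\ell$, with $\sum|c_{ab}|\le W$. If $h_j$ itself has level below $\ell$, use $h_j=h_jh_1$.

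Write $u_a=\langle w_a,\phi\rangle$ in the incoming features. Then $|w_a|^2\le2\|u_a\|^2\le2$. Set
$$A=\tfrac12\sum_{a,b}c_{ab}(w_aw_b^\top+w_bw_a^\top).$$
This gives $|A|_*\le2W$ and $TA=1_{G_\ell}\sum c_{ab}u_au_b$.

From $h_ah_b-u_au_b=h_a(h_b-u_b)+u_b(h_a-u_a)$ we get
$$(h_ah_b-u_au_b)^2\le2(h_b-u_b)^2+2u_b^2(h_a-u_a)^2 .$$
Multiply by $1_{G_\ell}=1_{G_\ell}1_{G_{\ell-1}}$, condition on $\mathcal F$, and apply Lemma 2 at each $x$. Integrating gives
$$\mathbb E\|1_{G_\ell}(h_ah_b-u_au_b)\|^2\le(2+72R^2/\rho^2)\,\eta_{\ell-1}\le74R^2\rho^{-2}\eta_{\ell-1}.$$
Minkowski's inequality for the sum over $a,b$ finishes the proof. ∎

### A.3 The tangent features of the fit

**Lemma 4.** *Fix pruned features $\phi$, at most $N_{\ell-1}$ in number, with $|\phi|^2\le\kappa$ and $\mathbb E_x\phi\phi^\top\preceq I$. Fix $K$ and $\zeta$ as in (E3). Let $V=V^\circ+sg$, where $V^\circ,g\in L^2(\mathcal D)$ are fixed and $s$ has density at most $1/\rho$. Assume $|s|\le B$ and $\|V\|\le B$ almost surely.*

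*Then steps 2 and 3 produce at most $N_\ell$ features $\phi^+$, with $|\phi^+|^2\le8B^2\kappa^2/\lambda^2$. For every fixed symmetric matrix $A$,*
$$\mathbb E\operatorname{dist}(g,\operatorname{span}\phi^+)^2\le\frac{32\lambda\Lambda|A|_*+16B\|g-TA\|^2}{\rho}.$$

**Proof.** *Step 1: the penalty.* The gradient of $\Omega$ is $\operatorname{arcsinh}(Q/\gamma)$. We use the Daleckii–Krein formula (Bhatia, 1997, Theorem V.3.3). It says that, in an eigenbasis of $Q$, the derivative of a $C^1$ matrix function in direction $Z$ multiplies $Z_{ab}$ by the function's divided difference at $(q_a,q_b)$.

Put $p_a=(q_a^2+\gamma^2)^{1/2}$. The derivative of $\operatorname{arcsinh}(t/\gamma)$ is $(t^2+\gamma^2)^{-1/2}$. So the divided difference lies between $1/\max(p_a,p_b)$ and $1/\gamma$, and
$$\sum_{a,b}\frac{Z_{ab}^2}{p_a+p_b}\le\langle Z,\nabla^2\Omega(Q)Z\rangle\le\frac{|Z|^2}{\gamma}.\tag{1}$$
Since $\operatorname{arcsinh}2>1$ and there are at most $1/\gamma$ eigenvalues, we also have $\Omega(Q)\ge|Q|_*-2$.

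*Step 2: the minimizer.* The objective $F$ is smooth and coercive, with positive definite Hessian. It has a unique minimizer $\hat Q$. Suppose $\|V\|\le B$. Every $Q$ with $F(Q)\le F(0)=0$ satisfies
$$\lambda(|Q|_*-2)\le\langle V,TQ\rangle-\tfrac12\|TQ\|^2+\langle\zeta,Q\rangle\le\tfrac12B^2+\tfrac\lambda2|Q|_* .$$
Thus $|Q|_*\le B^2/\lambda+4\le M$ on this sublevel set, which contains $\hat Q$.

Stationarity reads $T^*(V-T\hat Q)=\lambda\nabla\Omega(\hat Q)+K\hat Q-\zeta$. Therefore
$$|T^*(V-T\hat Q)|_{\rm op}\le\lambda\operatorname{arcsinh}(M/\gamma)+\tfrac\lambda2+\tfrac\lambda2\le\lambda\Lambda .\tag{2}$$

*Step 3: the number of features.* Put $P_0=(\hat Q^2+\gamma^2I)^{1/2}$. A $1$-Lipschitz scalar function acts on symmetric matrices as a $1$-Lipschitz map in Frobenius norm. Since $|\tilde Q-\hat Q|\le\gamma$, this gives
$$P_0\preceq P\preceq P_0+2\gamma I,\qquad \operatorname{tr}P\le M+3\le8B^2/\lambda .$$
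Now $|\chi|^2=\lambda^{-1}(\phi^\top P\phi)|\phi|^2$. Pointwise this is at most $8B^2\kappa^2/\lambda^2$. Using $\mathbb E_x\phi\phi^\top\preceq I$, its mean satisfies
$$\mathbb E_x|\chi|^2\le\frac{\kappa\operatorname{tr}P}{\lambda}\le N_\ell .$$
Lemma 1 gives the first two claims.

*Step 4: sliding the coefficient.* Let $Q_t$ be the minimizer for $V_t=V^\circ+tg$. By the implicit function theorem it is smooth in $t$. Its derivative $Z=dQ_t/dt$ solves
$$(T^*T+H)Z=T^*g,\qquad H=\lambda\nabla^2\Omega(Q_t)+K .$$
In particular $\langle Z,HZ\rangle=\langle TZ,g-TZ\rangle$. Define
$$\mathcal E(t)=\|g-TZ\|^2+\langle Z,HZ\rangle=\langle g,g-TZ\rangle,$$
and let $z(t)=\langle A,T^*(V_t-TQ_t)\rangle$. Then $z'(t)=\langle TA,g-TZ\rangle$, so
$$\mathcal E(t)=z'(t)+\langle g-TA,g-TZ\rangle\le z'(t)+\tfrac12\|g-TA\|^2+\tfrac12\mathcal E(t).$$
Hence $\mathcal E(t)\le2z'(t)+\|g-TA\|^2$.

The set $J=\{t\in[-B,B]:\|V_t\|\le B\}$ is a closed interval that contains $s$ almost surely. By (2), $|z|\le\lambda\Lambda|A|_*$ on $J$. Since $\mathcal E\ge0$,
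$$\mathbb E\,\mathcal E(s)\le\frac1\rho\int_J\mathcal E(t)\,dt\le\frac{4\lambda\Lambda|A|_*+2B\|g-TA\|^2}{\rho}.\tag{3}$$

*Step 5: writing $TZ$ in tangent features.* Take $t=s$ and work in an eigenbasis of $\hat Q$. Define the matrix
$$(w_0)_{ab}=\frac{2\sqrt{\lambda p_a}}{p_a+p_b}Z_{ab}.$$
Because $Z$ is symmetric,
$$\lambda^{-1/2}\langle w_0,P_0^{1/2}\phi\phi^\top\rangle=\sum_{a,b}\frac{2p_a}{p_a+p_b}Z_{ab}\phi_a\phi_b=TZ .$$
By symmetry again, and then by (1),
$$|w_0|^2=2\lambda\sum_{a,b}\frac{Z_{ab}^2}{p_a+p_b}\le2\langle Z,HZ\rangle .$$
Put $w=P^{-1/2}P_0^{1/2}w_0$. Then $TZ=\langle w,\chi\rangle$, and $|w|\le|w_0|$ because $P_0\preceq P$. By Lemma 1,
$$\operatorname{dist}(g,\operatorname{span}\phi^+)^2\le2\|g-TZ\|^2+4|w|^2\le8\,\mathcal E(s).$$
Combining this with (3) proves the lemma. ∎

### A.4 Induction over the levels

There are at most $d+1\le N_0$ initial features. Each unit of level $0$ is $\sqrt\lambda$ times a coordinate of $(1,x)/\sqrt\lambda$. So Lemma 1 gives $\eta_0\le2\lambda$.

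Take a unit $j$ of level at most $\ell$. Condition on the coins, on $V_1,\dots,V_{3\ell-1}$, and on $V_{3\ell,j}$. By $(\star)$, this fixes $G_\ell$, the pruned features, $K$, $\zeta$, and the matrix $A$ of Lemma 3.

Multiplying $V_{3\ell}$ by $1_{G_\ell}$ does not change $F$. Lemma 4 therefore applies with
$$g=h_j1_{G_\ell},\qquad V^\circ=V_{3\ell,j}1_{G_\ell},\qquad s=s_{3\ell,j}.$$
Taking expectations and using Lemma 3 gives
$$\eta_\ell\le\frac{64W\lambda\Lambda}{\rho}+\frac{1184B^3W^2}{\delta\rho^3}\eta_{\ell-1}\le\Gamma(\lambda\Lambda+\eta_{\ell-1}),\qquad \Gamma=\frac{1200B^3W^2}{\delta\rho^3}.$$
By induction, $\eta_L\le2(2\Gamma)^L\lambda\Lambda$.

Choose $\delta=\varepsilon^2/(12LS)$ and $\lambda=q^{-cL}$, for a constant $c\ge1$. Then $\Gamma=q^{O(1)}$ does not depend on $\lambda$. Also $N_L\le q^{O(cL^2)}$ and $\Lambda=O(cL^2\log q)$. For a large enough absolute constant $c$, it follows that $S\eta_L\le\varepsilon^2/4$.

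By Lemma 2, the complement of $G_L$ has mass at most $3L\delta$. Functions in $U_L$ vanish there, so
$$\mathbb E\sum_j\operatorname{dist}(h_j,U_L)^2\le S(\eta_L+3L\delta)\le\varepsilon^2/2 .$$
By Markov's inequality, the sum exceeds $\varepsilon$ with probability at most $\varepsilon/2$. The other two conclusions of Theorem 2 hold in the ideal run by Lemmas 1 and 4.

### A.5 Running time and sampling

By (1), the Hessian of $F$ is at most $(\kappa^2+1+\lambda/\gamma)I$ everywhere. On the convex set $\{F\le0\}$ it is at least $\frac{\lambda}{2(M+1)}I$. Gradient descent from $0$ therefore finds $\tilde Q$ in $q^{O(L^2)}$ steps. All other operations are linear algebra in dimension $q^{O(L^2)}$. The real run is stopped if it exceeds the dimension or iteration bounds of the ideal run.

Fix the conditional law of the labels. The ideal run estimates at most $n_0=q^{O(L^2)}$ expectations. Each integrand has second moment at most $v^2=q^{O(L^2)}$.

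Shifting a uniform variable on $[-\tau,\tau]$ by $a$ changes its law by at most $|a|/(2\tau)$ in total variation. An average of $n$ examples has expected absolute error at most $v/\sqrt n$. So, given the same earlier estimates, the next real and ideal estimates are within total variation $v/(2\tau\sqrt n)$.

Take $n\ge(n_0v/(\tau\varepsilon))^2$, which is $q^{O(L^2)}$. The two runs can then be coupled to give the same output with probability at least $1-\varepsilon/2$. This completes the proof of Theorem 2. ∎

## B Proof of the Functional Noise Theorem

It suffices to construct probes. Indeed, apply Theorem 2 with accuracy $\varepsilon'=\varepsilon/(16mS)$, and let $\Pi$ project on the span of its features. In Theorem 1 and Corollary 1, the readout entries are at most $2$ in absolute value. By Cauchy–Schwarz, each output satisfies
$$\|f_c-\Pi f_c\|^2\le4S\varepsilon'=\varepsilon/(4m).$$

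The features are bounded and well conditioned, and the labels have second moments $O(S^2)$. By Chebyshev's inequality, least squares on fresh examples estimates all the $\Pi f_c$ to squared error $\varepsilon/(2m)$, with probability at least $1-\varepsilon/2$, within the stated time. The total squared error is at most $\varepsilon$.

### B.1 Gaussian noise

Take $\psi_r(y)=y_r^2$ for $r\le3L$. Then
$$V_r=f_r^2+h^\top(\bar\Sigma_r+\Delta_r)h .$$
Since $h_1=1$, we may take $s_{r,1}=(\Delta_r)_{11}$, and $s_{r,j}=2(\Delta_r)_{1j}$ for $j>1$. Each has density at most $1/\rho$. Each is independent of the other entries of all the $\Delta_c$, and those entries determine $V_1,\dots,V_{r-1}$ and $V_{r,j}$.

Given $x$, the output $y_r$ is Gaussian, with mean at most $S$ in absolute value and variance at most $2S$. So $\mathbb E_{x,y}\,y_r^4\le S^4+12S^3+12S^2\le25S^4$. These are $(5S^2,\rho)$-probes, which proves (a). ∎

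### B.2 One output and any degree

We first pass to a quadratic network. Its units are all monomials $h^\alpha$ of degree at most $k$ in $h_2,\dots,h_S$. There are at most $S^k$ of them, they are bounded by $1$, and they include the original units.

Give the constant level $0$. Give level $k\ell+i-1$ to a monomial of degree $i\ge1$ whose deepest factor has original level $\ell$.

- A monomial of degree $i\ge2$ is the product of a monomial of degree $i-1$ and a single unit. Both have lower new level.
- An original unit of level $\ell\ge1$ has new level $k\ell$. It is a linear combination of monomials of new level at most $k\ell-1$, with absolute coefficient sum at most $W$.

This is a quadratic network of depth at most $2kL$ and weight bound $W$.

For $r=1,\dots,6kL$, take $\psi_r(y)=y^\nu$ with $\nu=k+r\le7kL$. Write $m_\beta=\mathbb E_{\mathcal P}\,\xi^\beta$. Expanding $y=f+\langle\xi,h\rangle$ gives
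$$V_r=\sum_{|\beta|=\nu}\binom{\nu}{\beta}m_\beta h^\beta+\big(\text{terms determined by moments of order below }\nu\big).$$

For the unit $h^\alpha$, put $\beta=\alpha+(\nu-|\alpha|)e_1$. Then $|\beta|=\nu$ and $h^\beta=h^\alpha$. Take $s_{r,\alpha}=\binom\nu\beta m_\beta$. The other moments of order at most $\nu$ determine $V_1,\dots,V_{r-1}$ and $V_r-s_{r,\alpha}h^\alpha$. Given those moments, $s_{r,\alpha}$ has density at most $1/\rho$, because the multinomial coefficient is at least $1$.

Finally, $|y|\le2S$ and $|s_{r,\alpha}|\le S^\nu$. So $B=(2S)^{7kL}$ works, and Theorem 2 proves (b). ∎

### B.3 An explicit smoothing of the moments

Let $\bar p\ge b$ be the density, relative to the uniform law on $[-\sigma,\sigma]^S$, of a mean-zero law. Let $\mathcal A=\{\alpha:2\le|\alpha|\le7kL\}$, so that $|\mathcal A|\le(2S)^{7kL}$. Let $\mathcal L_\alpha$ be the product of Legendre polynomials of degrees $\alpha_1,\dots,\alpha_S$. It is bounded by $1$ on $[-1,1]^S$. With independent $t_\alpha$ uniform on $[-1,1]$, put
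$$p(\xi)=\bar p(\xi)+\frac{b}{|\mathcal A|}\sum_{\alpha\in\mathcal A}t_\alpha\mathcal L_\alpha(\xi/\sigma).$$

The function $\mathcal L_\alpha(\xi/\sigma)$ is orthogonal to every monomial of degree at most $|\alpha|$ other than $\xi^\alpha$. Hence $p$ is a mean-zero probability density. Also, among moments of order at most $|\alpha|$, only $m_\alpha$ depends on $t_\alpha$.

In one variable,
$$\frac12\int_{-1}^1t^i\mathcal L_i(t)\,dt=\prod_{a=1}^i\frac a{2a+1}\ge3^{-i}.$$
Given the other $t_\beta$, the moment $m_\alpha$ is therefore uniform on an interval of length at least $b(\sigma/6S)^{7kL}$. This is the value of $\rho$ claimed in section 3.2.

### B.4 Circuits, and a single perturbation

In a circuit of fan-in two, $h_j^\nu=h_j$ for all $\nu\ge1$. So in B.1 we may take $s_{r,j}=(\Delta_r)_{jj}$, and the covariances can be diagonal.

For one output with independent $\xi_j\in[-1,1]$, we have
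$$\mathbb E[y^\nu\mid x]=\sum_j(\mathbb E_{\mathcal P}\,\xi_j^\nu)\,h_j(x)+\big(\text{terms determined by marginal moments of order below }\nu\big).$$
Suppose each marginal moment of order $\nu\in\{2,\dots,3L+1\}$ has density at most $1/\rho$ given the other marginal moments of order at most $\nu$. Then $y^2,\dots,y^{3L+1}$ are probes with $B=(2S)^{3L+1}$.

For Corollary 1, take $\psi_r(y)=y_r$, and let $s_{r,j}$ be the perturbation of $\Theta_{rj}$. These are $(2S+1,\rho)$-probes. ∎

## C Proofs of the comparisons with ERM

### C.1 Output noise and identical noise

**Proof of Proposition 1.** Pad the hard circuits to a common size, and let every output have mean $C(x)$. In each case, we show that a noisy example can be simulated from $(x,C(x))$.

In case 1, the label is a known function of $C(x)$ and the noise.

In case 2, add the complement $1-h_j$ of every non-constant unit, as in dual-rail logic (Tiri & Verbauwhede, 2004). This increases the depth by at most one. The number of units equal to $1$ is now a known constant $S_0$, the same for all inputs. So each output is $C(x)$ plus a sum of $S_0$ independent copies of the noise.

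Run the learner on the simulated examples and round its first output. The result predicts $C$ at a fresh input with probability at least $1-0.01-0.04>2/3$. The simulation has polynomial overhead, so the assumption gives the lower bound. ∎

### C.2 Squared-loss gradients

**Proof of Proposition 2.** Let $x$ be uniform on $\{-1,1\}^d$. For each subset $J$ of the coordinates, compute $f_J(x)=\prod_{i\in J}x_i$ by a balanced tree of products. Let the first output have mean $f_J$, and let the other outputs have mean zero.

The noise has mean zero, so a query $g$ has exact value $\langle f_J,g_1\rangle$. The functions $f_J$ are orthonormal. By Bessel's inequality, the answer $0$ is admissible for all but at most $\tau^{-2}$ sets $J$. Let the adversary answer $0$ whenever it is admissible.

Fix the learner's randomness, and consider the run in which all answers are $0$. This is the actual run for all but at most $n\tau^{-2}$ sets $J$. Distinct $f_J$ are at distance $\sqrt2$, so the output of this run has squared error below $1/2$ for at most one set. Averaging over $J$ and the learner's randomness gives the bound. ∎
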